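# Rates and Certificates for SVM Decomposition with Large Working Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decomposition methods train a support vector machine by repeatedly solving its dual on a working set of $q$ variables. Two questions about $q>2$ have remained open. Does the selection rule of SVM$^{light}$ converge without a positive definiteness assumption? Is it enough for the working set to contain a maximal violating pair? We show that the answers are yes and no.

We prove that the unmodified SVM$^{light}$ rule converges linearly for every positive semidefinite kernel, and we give an explicit polynomial iteration bound using the Lipschitzed duality gap of Dünner, Forte, Takáč and Jaggi. Both results survive the addition of arbitrary free variables to the working set. In contrast, adding a single variable at a bound to the maximal violating pair can cause convergence to a non-optimal point, even for a positive definite kernel.

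## 1 Introduction

The dual of a kernel support vector machine (SVM) is a quadratic program whose matrix is often too large to store. The usual remedy is decomposition: choose a working set of $q$ variables, minimize over them, and repeat (Osuna et al., 1997). The best known rule for $q>2$ is that of SVM$^{light}$ (Joachims, 1999), which takes the variables that most violate the optimality conditions. It is also attractive to include variables whose kernel columns are already cached.

The theory of these methods is incomplete. Lin (2001a) proved asymptotic convergence of Joachims' rule, assuming that all principal submatrices of the kernel matrix of order at most $q$ are positive definite. This fails if two training points coincide, or for a linear kernel in fewer than $q$ dimensions. The assumption was removed for $q=2$ (Lin, 2002), but to our knowledge not for larger $q$. Caching leads to a second problem, listed as open in the survey of Piccialli and Sciandrone (2018): does decomposition converge when the working set contains a maximal violating pair and its other members are arbitrary?

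Our explicit bounds use the algorithm-independent certificates of Dünner et al. (2016). They restrict the domain of a problem, in the analysis only, to a bounded set containing the iterates. The resulting duality gap is finite and can be compared with the suboptimality in both directions. With singular kernels, the dual variables may keep making long moves at no cost. Lin's assumption serves to exclude such moves. We allow them, and control the certificate through the motion of the primal vector alone.

**Contributions.** Let $n$ be the number of training points, $R$ a bound on their norms in feature space, and $V$ the optimal value of the SVM.

- The SVM$^{light}$ rule converges at a global linear rate for every even $q$ and every positive semidefinite kernel, whichever subproblem solutions are chosen. No nondegeneracy is needed (Theorem 4).
- It reaches suboptimality $\epsilon$ in $O((n/q)^2R^2V^2/\epsilon)$ iterations plus a logarithmic term. There are corresponding bounds for the duality gap and the usual stopping test (Theorem 5).
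- These results hold for a wider class of *ordered* working sets, which may contain any free variables. For this class the quadratic factor is necessary (Theorem 6).
- For every $q\ge3$, containing a maximal violating pair does not ensure convergence to the optimum (Theorem 7). A different choice of pair makes arbitrary additions safe (Theorem 8).

## 2 Related Work

**Working sets of size two.** For sequential minimal optimization (SMO), Keerthi and Gilbert (2002) proved finite termination and Lin (2002) proved asymptotic convergence. List and Simon (2009) obtained rates for suitably implemented steepest-descent line search methods, including SMO variants. Ramesh et al. (2023) discuss the difficulty caused by steps that are cut short at a bound. Our subject is exact minimization over larger sets, and we do not try to optimize our bounds for $q=2$.

**Larger working sets.** Lin (2001b) proved a local linear rate for SVM$^{light}$ with a positive definite kernel and a nondegenerate solution. Palagi and Sciandrone (2005) avoid definiteness by adding a proximal term to the subproblems, which changes the iterates. Takahashi and Nishi (2006) prove finite termination when violations are defined with a positive tolerance at the bounds. Lucidi et al. (2009) design a convergent hybrid scheme that accommodates caching.

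Counting the variables that can still move in a given direction is an idea from the asymptotic analysis of Lin (2001a); see also López and Dorronsoro (2012). Our Lemma 3 is a quantitative count that requires no limit point and no bound on the length of the dual steps.

**Rules designed to have a rate.** Polynomial bounds are known for working sets containing a *rate certifying pair* (Hush and Scovel, 2003; Hush et al., 2006; List and Simon, 2007). With box size $C$, the best of these have a leading term of order $n^2C^2R^2/\epsilon$. Such rules, like the Gauss–Southwell-q rule of Tseng and Yun (2009), take into account how far a variable can move. Joachims' rule does not, so these analyses do not cover it.

**Certificates.** Lemma 1 below specializes the Lipschitzing trick and Lemma 1 of Dünner et al. (2016). Their coordinate descent results concern random single-coordinate updates with a separable nonsmooth term, which excludes the equality constraint treated here.

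## 3 Setup and Duality for the SVM

Let $A$ have columns $a_1,\dots,a_n$ with $\|a_i\|\le R$, where $R>0$. The kernel matrix $A^\top A$ may be singular. The labels are $y_i\in\{\pm1\}$, and both labels occur. Given $C_i\in(0,\infty]$, put $[\ell_i,u_i]=[0,C_i]$ if $y_i=1$ and $[\ell_i,u_i]=[-C_i,0]$ otherwise. In signed dual variables the feasible set is
$$X=\Big\{\alpha\in\mathbb R^n:\ \sum_i\alpha_i=0,\ \ \ell\le\alpha\le u\Big\},$$
and the SVM is the dual pair
$$\min_{\alpha\in X}\ \mathcal D(\alpha):=\tfrac12\|A\alpha\|^2-y^\top\alpha, \tag{A}$$
$$\min_w\ \mathcal P(w):=\tfrac12\|w\|^2+\min_{b\in\mathbb R}\sum_iC_i\big[1-y_i(\langle a_i,w\rangle+b)\big]_+, \tag{B}$$
with $\infty\cdot0=0$. Note that $y^\top\alpha=\|\alpha\|_1$ on $X$.

We assume that (A) has a minimizer $\alpha^\star$, as it does if all $C_i$ are finite or the data are separable. We write
$$V=-\mathcal D(\alpha^\star)>0,\qquad h(\alpha)=\mathcal D(\alpha)+V,\qquad w(\alpha)=A\alpha,$$
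and $p(\alpha)=\nabla\mathcal D(\alpha)=A^\top w(\alpha)-y$. For every index $i$,
$$|p_i(\alpha)-p_i(\alpha')|\le R\,\|w(\alpha)-w(\alpha')\|. \tag{1}$$

**Optimality Conditions.** Let $\mathrm{Up}(\alpha)=\{i:\alpha_i<u_i\}$ and $\mathrm{Dn}(\alpha)=\{j:\alpha_j>\ell_j\}$. Both sets are nonempty for $\alpha\in X$. An index belonging to both is *free*. Define
$$m(\alpha)=\min_{i\in \mathrm{Up}(\alpha)}p_i(\alpha),\qquad M(\alpha)=\max_{j\in \mathrm{Dn}(\alpha)}p_j(\alpha),\qquad v(\alpha)=[M(\alpha)-m(\alpha)]_+ .$$
A pair $i\in\mathrm{Up}$, $j\in\mathrm{Dn}$ is *violating* if $p_i<p_j$. It is *maximal* if, moreover, $p_i=m$ and $p_j=M$. Solvers usually stop when $v(\alpha)\le\tau$ for a tolerance $\tau$.

For $z\in X$, the positive entries of $z-\alpha$ lie in $\mathrm{Up}(\alpha)$, the negative ones lie in $\mathrm{Dn}(\alpha)$, and the entries sum to zero. Hence
$$\langle p(\alpha),\alpha-z\rangle\le\tfrac12\,v(\alpha)\,\|\alpha-z\|_1. \tag{2}$$
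The same argument applies within a subset $W$ of the indices, and a violating pair gives a feasible descent direction. So $\alpha$ is optimal with respect to the variables in $W$ exactly when $W$ contains no violating pair. In particular, it suffices that for some threshold $\theta$ and all $i\in W$,
$$p_i=\theta\ \text{ if $i$ is free},\qquad p_i\ge\theta\ \text{ if }\alpha_i=\ell_i,\qquad p_i\le\theta\ \text{ if }\alpha_i=u_i. \tag{3}$$

**Duality Gap.** By linear programming duality,
$$G(\alpha):=\mathcal P(w(\alpha))+\mathcal D(\alpha)=\sup_{z\in X}\langle p(\alpha),\alpha-z\rangle .$$
This gap can be infinite for the hard-margin problem.

**The Algorithm.**

> **Algorithm 1** (Decomposition). Choose $\alpha^0\in X$ with $\mathcal D(\alpha^0)\le0$, for example $\alpha^0=0$. For $t=0,1,\dots$:
> 1. Choose a working set $W_t\subseteq\{1,\dots,n\}$.
> 2. Let $\alpha^{t+1}$ be any minimizer of $\mathcal D$ among the points of $X$ that agree with $\alpha^t$ outside $W_t$.

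Once an iterate is optimal, we keep the sequence constant. The minimizers in step 2 exist because the relevant level set is bounded, as we show next.

## 4 Certificates for Any Working Set Rule

Call $B$ *admissible* if $\|\alpha\|_1\le B$ for all $\alpha\in X$ with $\mathcal D(\alpha)\le0$. Following Dünner et al. (2016), we replace $X$ by $X_B=\{\alpha\in X:\|\alpha\|_1\le B\}$. This changes neither the solutions of (A) nor the runs of Algorithm 1, and it makes the loss term in (B) Lipschitz. The duality gap of the modified pair is
$$\bar G(\alpha)=\max_{z\in X_B}\langle p(\alpha),\alpha-z\rangle .$$

**Lemma 1.** *The value $B=4V$ is admissible. For every admissible $B$ we have $V\le B$, and every $\alpha\in X$ with $\mathcal D(\alpha)\le0$ satisfies*
$$\min\Big\{\frac{\bar G(\alpha)}2,\ \frac{\bar G(\alpha)^2}{8R^2B^2}\Big\}\ \le\ h(\alpha)\ \le\ \bar G(\alpha)\ \le\ B\,v(\alpha). \tag{4}$$

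For data separable with margin $\gamma$, one can therefore take $B=2/\gamma^2$ regardless of $n$ and the $C_i$. If all $C_i$ are finite, then $B=\sum_iC_i$ is also admissible, and $\bar G$ is then the ordinary gap $G$.

The next lemma also holds for every choice of working set.

**Lemma 2.** *Let one step of Algorithm 1 lead from $\alpha$ to $\alpha^+$, and put $\Delta=\|w(\alpha^+)-w(\alpha)\|$. Then*
$$\mathcal D(\alpha)-\mathcal D(\alpha^+)\ge\tfrac12\Delta^2,\qquad m(\alpha^+)\ge m(\alpha)-R\Delta,\qquad M(\alpha^+)\le M(\alpha)+R\Delta .$$

The functions $m$ and $M$ are discontinuous. The lemma says that along a run they can jump only in the favorable direction.

## 5 Primal-Dual Rates for Ordered Working Sets

**Definition 1** (Ordered Working Set). For an integer $r\ge1$, a set $W$ is *$r$-ordered* at $\alpha$ if the following conditions hold there.

- **(O1)** For each $i\in\mathrm{Up}\setminus W$, at least $r$ indices $k\in W\cap\mathrm{Up}$ have $p_k\le p_i$. For each $j\in\mathrm{Dn}\setminus W$, at least $r$ indices $k\in W\cap\mathrm{Dn}$ have $p_k\ge p_j$.
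- **(O2)** If $k\in W$ and $\alpha_k=u_k$, then $W$ contains every $j\in\mathrm{Dn}$ with $p_j>p_k$. If $k\in W$ and $\alpha_k=\ell_k$, then $W$ contains every $i\in\mathrm{Up}$ with $p_i<p_k$.

At a non-optimal point, (O1) with $r=1$ says that $W$ contains a maximal violating pair. Condition (O2) says that a variable at a bound is never preferred to a better candidate for the same direction. Both conditions are preserved when arbitrary free indices are added.

The SVM$^{light}$ rule picks $q/2$ indices from $\mathrm{Up}$ in increasing order of $p$ and $q/2$ from $\mathrm{Dn}$ in decreasing order. It skips indices already picked, and takes fewer if a list runs out. This gives (O1) with $r=q/2$. A variable at a bound belongs to only one list, which gives (O2). So the rule is $(q/2)$-ordered for any tie-breaking. The variant that picks pairs only as long as they are violating is $1$-ordered.

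Throughout this section, each $W_t$ is $r$-ordered at $\alpha^t$, $B$ is admissible, and
$$N:=\lceil n/r\rceil .$$
A single iteration may make almost no progress, because the selected variables may have almost no room to move. Our main lemma bounds the progress of $N$ consecutive iterations.

**Lemma 3.** *For every $t\ge0$,*
$$v(\alpha^{t+N})^2\le 32\,NR^2\,\big(\mathcal D(\alpha^t)-\mathcal D(\alpha^{t+N})\big). \tag{5}$$

### 5.1 Linear Convergence

**Theorem 4.** *There is a constant $\kappa>0$, depending only on problem (A), such that*
$$h(\alpha^t)\le V\Big(1-\frac1{1+8\kappa NR^2}\Big)^{\lfloor t/N\rfloor}\qquad\text{for all }t\ge0 .$$
*The gap $\bar G(\alpha^t)$, the violation $v(\alpha^t)$ and the distance from $\alpha^t$ to the solution set also tend to zero geometrically.*

In particular, every limit point of the SVM$^{light}$ iterates is optimal. This removes the assumption of Lin (2001a) and both assumptions of Lin (2001b).

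### 5.2 Explicit Sub-Linear Rates

The constant $\kappa$ comes from Hoffman's error bound and can be very large. The next bounds do not involve it. We write $\log^+=\max\{\log,0\}$.

**Theorem 5.** *For $\epsilon>0$ let*
$$T(\epsilon)=N\Big\lceil \log_2^+\frac V\epsilon+\frac{64NR^2B^2}{\epsilon}\Big\rceil .$$

*(a) Every $t\ge T(\epsilon)$ satisfies $h(\alpha^t)\le\epsilon$.*

*(b) Every $t\ge T\big(\min\{\epsilon/2,\ \epsilon^2/(8R^2B^2)\}\big)$ satisfies $\bar G(\alpha^t)\le\epsilon$.*

*(c) For $\tau>0$, the stopping test $v(\alpha^t)\le\tau$ is met at some*
$$t\le N\Big(2+\log_2^+\frac1\tau+\frac{96NR^2B}{\tau}\Big),$$
*and that iterate satisfies $\bar G(\alpha^t)\le B\tau$.*

With $\tau=\epsilon/B$, part (c) gives a certified iterate at the same $O(1/\epsilon)$ rate as part (a), without averaging. The factor $N^2$ cannot be improved for ordered working sets in general.

**Theorem 6.** *For all integers $r\ge1$ and $k\ge4$ there is an instance with $R=2$, $V\le3$ and $N\le4k+1$, and a run of Algorithm 1 with $r$-ordered working sets of size $2r+2$, such that $h(\alpha^t)\ge1/128$ for all $t\le k^2/20$.*

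**Remark 1.** This example uses unequal $C_i$, a nonzero starting point and two additional free variables. We do not know whether $N^2$ is necessary for Joachims' rule itself.

## 6 Working Sets with Arbitrary Additional Indices

### 6.1 A Maximal Violating Pair Is Not Enough

Taking $r=1$ and dropping (O2) gives the class of methods in the question of Piccialli and Sciandrone (2018). Each step of such a method decreases the objective at least as much as an SMO step on its maximal violating pair would. Nevertheless, the method can fail.

**Theorem 7.** *Let $q\ge3$ and $k\ge2$ be integers, and let $C\in[1,\infty]$. There is a training set with $n=2k+q+1$ points, all $C_i=C$ and a positive definite kernel matrix, and a run of Algorithm 1 from $\alpha^0=0$, with the following properties.*

1. *Every $W_t$ has exactly $q$ elements and contains a maximal violating pair.*
2. *For $t\ge2$, the other $q-2$ elements of $W_t$ belong to $W_{t-1}$.*
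3. *The iterates converge and $\mathcal D(\alpha^t)\ge-1$ for all $t$, whereas $\mathcal D(\alpha^\star)\le-2k/3$.*

All subproblems have unique solutions, and after the first two steps the additional columns are cached ones. For fixed $q$, the run attains only an $O(1/n)$ fraction of the optimal value.

In the example, four variables ought to be zero. Each step sets one of them to zero, but spreads another over two coordinates and so revives the one removed in the previous step. Their total magnitude halves at every step. They therefore supply the maximal violating pair forever, while the progress available from them vanishes.

**Remark 2.** The example can be realized with a Gaussian kernel. On $X$, the objective and the differences $p_i-p_j$ depend on $A$ only through $d_{ij}=\|a_i-a_j\|^2$. Multiplying all $d_{ij}$ by $\lambda$ and dividing $C$ by $\lambda$ divides the iterates and objective values by $\lambda$. The squared distance matrices of $n$ affinely independent points form an open cone among symmetric matrices with zero diagonal. For small $\lambda$ there are thus points $x_i$ with $\|x_i-x_j\|^2=-\log(1-\lambda d_{ij}/2)$. Under the kernel $e^{-\|x-x'\|^2}$, their squared feature distances are $\lambda d_{ij}$.

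### 6.2 A Pair That Controls the Gap

Arbitrary additions become safe if the pair alone guarantees progress in terms of $\bar G$. Define
$$\varphi_{ij}(\alpha)=\max\big\{s(p_j-p_i)-2R^2s^2:\ 0\le s\le\min(u_i-\alpha_i,\ \alpha_j-\ell_j)\big\}.$$
Maximizing $\varphi_{ij}$ is the two-coordinate Gauss–Southwell-q rule (Tseng and Yun, 2009; Ramesh et al., 2023).

**Theorem 8.** *Suppose that each $W_t$ contains a pair maximizing $\varphi_{ij}(\alpha^t)$ and is otherwise arbitrary. For every admissible $B$ and $\epsilon>0$, we have $\bar G(\alpha^t)\le\epsilon$ at some*
$$t\le1+4n\Big(1+\ln^+\frac V\epsilon\Big)+\frac{64R^2B^2}{\epsilon}.$$
*Given $p(\alpha^t)$, such a pair can be found in $O(n\log n)$ operations.*

The proof combines Lemma 1 with the splitting of a feasible direction into pairs, as in Tseng and Yun (2009) and the work on rate certifying pairs. For dual suboptimality, it replaces the factor $(nC)^2$ in the bounds of Section 2 by $\min\{4V,nC\}^2$. It also covers hard margins.

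## 7 Conclusions

Decomposition around a maximal violating pair converges for every kernel, with polynomial rates and certificates, provided that variables at a bound enter the working set in order. Without this proviso it can fail for every $q\ge3$. Our results assume exact arithmetic and exact subproblem solutions. Inexact solves, shrinking heuristics and the exact worst case of Joachims' rule remain to be analyzed.

# Appendix

## A Proof of Lemma 1

Let $\alpha\in X$ with $\mathcal D(\alpha)\le0$, so that $\frac12\|A\alpha\|^2\le\|\alpha\|_1$. Since $\alpha/2\in X$,
$$-V\le\mathcal D(\alpha/2)=\tfrac18\|A\alpha\|^2-\tfrac12\|\alpha\|_1\le-\tfrac14\|\alpha\|_1 .$$
Thus $4V$ is admissible. For any admissible $B$ we have $V\le\|\alpha^\star\|_1\le B$.

Convexity and $\alpha^\star\in X_B$ give $h(\alpha)\le\langle p(\alpha),\alpha-\alpha^\star\rangle\le\bar G(\alpha)$. Let $z\in X_B$ attain $\bar G(\alpha)$. Then $\|z-\alpha\|_1\le2B$, so (2) gives $\bar G(\alpha)\le Bv(\alpha)$.

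Also $\|A(z-\alpha)\|\le2RB$. For $s\in[0,1]$ it follows that
$$h(\alpha)\ge\mathcal D(\alpha)-\mathcal D(\alpha+s(z-\alpha))\ge s\bar G(\alpha)-2s^2R^2B^2 .$$
Taking $s=\min\{1,\bar G(\alpha)/(4R^2B^2)\}$ proves the first inequality in (4). ∎

## B Proof of Lemma 2

We have
$$\mathcal D(\alpha)-\mathcal D(\alpha^+)=\langle p(\alpha^+),\alpha-\alpha^+\rangle+\tfrac12\Delta^2 .$$
The inner product is nonnegative, because $\alpha$ is feasible for the subproblem solved by $\alpha^+$. This proves the first claim.

Let $W$ be the working set and let $k\in\mathrm{Up}(\alpha^+)$. If $k\in\mathrm{Up}(\alpha)$, then $p_k(\alpha^+)\ge m(\alpha)-R\Delta$ by (1).

Otherwise coordinate $k$ has decreased. Then $k\in W$, and some coordinate $i\in W$ has increased, so $i\in\mathrm{Up}(\alpha)\cap\mathrm{Dn}(\alpha^+)$. Since $W$ contains no violating pair at $\alpha^+$,
$$p_k(\alpha^+)\ge p_i(\alpha^+)\ge p_i(\alpha)-R\Delta\ge m(\alpha)-R\Delta .$$
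This proves the bound on $m$. The bound on $M$ is symmetric. ∎

## C Proof of Lemma 3

Shift time so that $t=0$, and write $p^s,m_s,M_s,w^s$ for the values at $\alpha^s$. Put
$$\eta_s=R\,\|w^{s+1}-w^s\|,\qquad \eta=\sum_{s=0}^{N-1}\eta_s .$$
By Cauchy–Schwarz and Lemma 2, $\eta^2\le2NR^2(\mathcal D(\alpha^0)-\mathcal D(\alpha^N))$. It therefore suffices to prove $v(\alpha^N)\le4\eta$. Suppose instead that $M_N-m_N>4\eta$. Then none of $\alpha^0,\dots,\alpha^N$ is optimal.

**Two separated groups.** With $s$ ranging over $0,\dots,N$, define
$$S^-=\{k:\ p^s_k\le m_N+\eta\text{ for some }s\},\qquad S^+=\{j:\ p^s_j\ge M_N-\eta\text{ for some }s\}.$$
By (1), for all $k\in S^-$, $j\in S^+$ and all $s$,
$$p_k^s\le m_N+2\eta<M_N-2\eta\le p_j^s. \tag{6}$$
In particular, $S^-$ and $S^+$ are disjoint. Set
$$I_s=S^-\cap\mathrm{Up}(\alpha^s),\qquad J_s=S^+\cap\mathrm{Dn}(\alpha^s).$$
Lemma 2 gives
$$m_s\le m_N+\sum_{s'=s}^{N-1}\eta_{s'},\qquad M_s\ge M_N-\sum_{s'=s}^{N-1}\eta_{s'}. \tag{7}$$
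Hence every index of $\mathrm{Up}(\alpha^s)$ attaining $m_s$ lies in $I_s$, and every index of $\mathrm{Dn}(\alpha^s)$ attaining $M_s$ lies in $J_s$. Both sets are thus nonempty.

For $s<N$, the set $W_s$ contains no violating pair at $\alpha^{s+1}$. By (6),
$$W_s\cap I_{s+1}=\emptyset\qquad\text{or}\qquad W_s\cap J_{s+1}=\emptyset. \tag{8}$$

**No index enters.** Suppose $k\in I_{s+1}\setminus I_s$. Then $\alpha^s_k=u_k$ and $k\in W_s$. By (6) and (O2), $J_s\subseteq W_s$. Coordinates outside $W_s$ do not change, so
$$J_{s+1}\subseteq J_s\cup W_s=W_s .$$
As $J_{s+1}$ is nonempty, $W_s$ meets both $I_{s+1}$ and $J_{s+1}$, contrary to (8). Therefore $I_{s+1}\subseteq I_s$. Symmetrically, $J_{s+1}\subseteq J_s$.

**At least $r$ indices leave.** Assume the first alternative in (8); the second is symmetric. Let $i\in\mathrm{Up}(\alpha^{s+1})$ attain $m_{s+1}$. Then $i\in I_{s+1}$, so $i\notin W_s$, and hence $i\in\mathrm{Up}(\alpha^s)$. By (O1), (1) and (7), at least $r$ indices $k\in W_s\cap\mathrm{Up}(\alpha^s)$ satisfy
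$$p_k^s\le p_i^s\le m_{s+1}+\eta_s\le m_N+\eta .$$
These indices belong to $I_s$. Being in $W_s$, they do not belong to $I_{s+1}$.

It follows that $|I_s|+|J_s|$ falls by at least $r$ in each step. Thus
$$n\ge|I_0|+|J_0|\ge rN+2>n,$$
a contradiction. ∎

## D Proof of Theorem 4

We use the standard route through an error bound (see Wang and Lin, 2014). Put $w^\star=A\alpha^\star$ and $p^\star=p(\alpha^\star)$. For $\alpha\in X$,
$$h(\alpha)=\tfrac12\|A\alpha-w^\star\|^2+\langle p^\star,\alpha-\alpha^\star\rangle ,$$
and both terms are nonnegative. The solution set is therefore the polyhedron
$$X^\star=\{\alpha\in X:\ A\alpha=w^\star,\ \langle p^\star,\alpha-\alpha^\star\rangle=0\}.$$
Hoffman (1952) proved that the distance to the solution set of a consistent finite linear system is at most a constant times the residual. Let $d(\alpha)$ be the $\ell_1$-distance to $X^\star$. For some $H>0$ and all $\alpha\in X$ with $h(\alpha)\le V$, we obtain
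$$d(\alpha)\le H\big(\sqrt{2h(\alpha)}+h(\alpha)\big)\le\sqrt{\kappa\, h(\alpha)},\qquad \kappa:=H^2(\sqrt2+\sqrt V)^2. \tag{9}$$
Convexity and (2), applied to a nearest solution, give $h\le vd/2$. With (9), this yields $h\le\kappa v^2/4$. Lemma 3 now gives
$$h(\alpha^{t+N})\le8\kappa NR^2\big(h(\alpha^t)-h(\alpha^{t+N})\big).$$
The stated rate follows, since $h(\alpha^0)\le V$ and $h(\alpha^t)$ is nonincreasing. The claims about $\bar G$, $v$ and $d$ follow from (4), (5) and (9), respectively. ∎

## E Proof of Theorem 5

**(a)** Let $e_k=h(\alpha^{kN})$ and $\Gamma=32NR^2B^2$. By (4) and (5),
$$e_{k+1}^2\le\Gamma(e_k-e_{k+1}).$$
Suppose $e_K>\epsilon$. Since $e_0\le V$, fewer than $\log_2(V/\epsilon)$ indices $k<K$ satisfy $e_{k+1}\le e_k/2$. For every other $k<K$,
$$\frac1{e_{k+1}}-\frac1{e_k}\ge\frac{e_{k+1}}{\Gamma e_k}\ge\frac1{2\Gamma},$$
so there are fewer than $2\Gamma/\epsilon$ of these. Hence $K<T(\epsilon)/N$. Monotonicity of $h(\alpha^t)$ completes the proof.

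**(b)** Combine (a) with the first inequality in (4).

**(c)** At time $t_0=T(B\tau)$ we have $h\le B\tau$. Let $K=\lfloor32NR^2B/\tau\rfloor+1$. If $v(\alpha^{t_0+kN})>\tau$ for all $k=1,\dots,K$, then (5) forces a further decrease of more than $K\tau^2/(32NR^2)>B\tau$, which is impossible.

So the test is met by time $t_0+KN$. Since $V\le B$, this is at most the stated bound. The bound on $\bar G$ is the last inequality in (4). ∎

## F Proof of Theorem 6

**The instance.** For $s$ modulo $2k$, let $d_s=(\cos\frac{\pi s}k,\sin\frac{\pi s}k)$, and let $d_s^\perp$ be its counterclockwise rotation by $\pi/2$. Put $\delta=1/(4k^2)$. For each $s$, the positive class contains:

- a *group* $s$, consisting of $r$ copies of $2d_s$, each with $C_i=\delta/r$;
- one point $d_s^\perp$ with $C_i=2$.

There is a single negative point $a_0$, with $C_0=1+k\delta$. Thus $n=2k(r+1)+1$ and $N\le4k+1$.

Initially, groups $0,\dots,k-1$ are at their upper bounds and the other groups are zero. Each point $d_s^\perp$ has coefficient $1/(2k)$, and the negative point has coefficient $-C_0$. This vector is feasible.

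Choose $a_0$ so that $w(\alpha^0)=d_0/4$. Then $\|a_0\|\le2k\delta+\frac14\le\frac38$, so $a_0$ lies in the convex hull of the points $d_s^\perp$. The lower bound $\mathcal D\ge-\|\alpha\|_1\ge-2C_0$ is therefore attained, and $V=2C_0\le3$. As long as the negative coefficient is unchanged, $h=\frac12\|w\|^2$. In particular $\mathcal D(\alpha^0)<0$.

**The run.** Define $\lambda_0=\frac14$ and $\lambda_{t+1}=(\lambda_t-4\delta)\cos\frac\pi k$. For $t\le k^2/20$,
$$\tfrac14\ge\lambda_t\ge\tfrac14\Big(1-\frac{\pi^2t}{2k^2}\Big)-4\delta t\ge\tfrac14\Big(1-\frac{\pi^2}{40}\Big)-\tfrac1{20}>\tfrac18 .$$
In this range we maintain the following invariant:

- $w(\alpha^t)=\lambda_td_t$;
- groups $t,\dots,t+k-1$ are at their upper bounds and the others are zero;
- all points $d_s^\perp$ are free, and the negative coefficient is $-C_0$.

Under the invariant, the negative point is not in $\mathrm{Dn}$ and has $p>0$. So $m$ is attained exactly on group $t+k$, and $M$ exactly on group $t$. Let $W_t$ consist of these two groups and the free points $\pm d_{t+1}^\perp$. This set is $r$-ordered.

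Empty group $t$ and fill group $t+k$, which changes $w$ to $(\lambda_t-4\delta)d_t$. Then transfer the amount $\frac12(\lambda_t-4\delta)\sin\frac\pi k$ from $-d_{t+1}^\perp$ to $d_{t+1}^\perp$. This gives $w=\lambda_{t+1}d_{t+1}$.

Each antipodal pair is used once every $k$ steps, with transfers of alternating direction and decreasing size. Its net transfer is thus at most $\pi/(8k)<1/(2k)$ in absolute value, so both points remain free.

At the new point, the two free members of $W_t$ have $p=-1$. The emptied group has $p>-1$, and the filled group has $p<-1$. By (3), this point solves the subproblem, so the invariant is preserved. Finally, $h(\alpha^t)=\lambda_t^2/2\ge1/128$. ∎

## G Proof of Theorem 7

**The instance.** Put $\delta=1/(2\sqrt k)$ and $L=2/\delta$. Let $a_i=(y_i\rho_i,e_i)\in\mathbb R\times\mathbb R^n$, where $e_i$ is the $i$-th unit vector and the points are as follows.

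| Type | Number | $\rho_i$ |
|---|---|---|
| inner | $k$ in each class | $\delta$ |
| outer | $2$ in each class | $L$ |
| spare | $q-3$, all positive | $2L$ |

The kernel matrix is the identity plus a positive semidefinite matrix, so each subproblem has a unique solution. With $\sigma=\sum_i\rho_i|\alpha_i|$, we have on $X$
$$\mathcal D(\alpha)=\tfrac12\sigma^2+\tfrac12\|\alpha\|^2-\|\alpha\|_1,\qquad p_i=y_i\big(\rho_i\sigma+|\alpha_i|-1\big). \tag{10}$$
Every working set consists of the spare points and three others. The spare coefficients will remain zero. We call $|\alpha_i|$ the *weight* of point $i$. All weights in the run are below $1\le C$, so every point of nonzero weight is free. A point of weight zero is at its lower bound if it is positive, and at its upper bound if it is negative.

**Step $t=0$.** At $\alpha=0$, any positive point and any negative point form a maximal violating pair. Choose both positive outer points and one negative outer point. Let $\nu=1/(8L^2+3)$ and $s_0=2\nu$. Since $L^2=16k\ge32$, we have $\nu\le1/259$.

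Give the chosen points the weights $s_0,s_0,2s_0$, respectively. Then $\sigma=\sigma_0:=4Ls_0$ and $L\sigma_0=1-3\nu$. By (10), all three have $p_i=-\nu$, while spare points have $p_i=1-6\nu$. So (3) holds with $\theta=-\nu$, and this vector is $\alpha^1$.

**Step $t=1$.** At $\alpha^1$, all outer points have $|p_i|\le3\nu$. The inner points have $p_i=-y_i(1-\delta\sigma_0)$, where $\delta\sigma_0<\delta^2/2\le1/16$. Spare points have $p_i>0$ and are not in $\mathrm{Dn}$. Hence the maximal violating pairs consist of one inner point from each class.

Choose such a pair, together with the negative outer point of weight zero. Give both inner points the weight
$$\beta=\frac{1-\delta\sigma_0}{1+2\delta^2}\in\big[\tfrac34,1\big).$$
Now $\sigma=\sigma_0+2\delta\beta$, and both have $p_i=0$. Moreover $L\sigma\ge4\beta\ge3$. So the chosen outer point has $p_i<0$ and the spare points have $p_i>0$. Thus (3) holds with $\theta=0$, and this vector is $\alpha^2$.

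**Steps $t\ge2$.** For $0<s\le s_0$, say that $\alpha$ is in *state $s$* if:

- the two chosen inner points have weight $\beta$, and all other inner and spare points have weight zero;
- the outer weights are $\{2s,0\}$ in one class and $\{s,s\}$ in the other.

The vector $\alpha^2$ is in state $s_0$, and its outer point of weight zero belongs to $W_1$.

In state $s$ we have $\sigma=2\delta\beta+4Ls$. Hence $L\sigma\ge3$ and $\delta\sigma+\beta\le1$. By (10),
$$|p_i|\le1\ \text{ for inner points},\qquad y_ip_i\ge2\ \text{ for outer and spare points}. \tag{11}$$
Spare points are not in $\mathrm{Dn}$. So $m$ is attained exactly at the heaviest negative outer points, and $M$ exactly at the heaviest positive outer points. Every maximal violating pair therefore consists of the point of weight $2s$ and one of the points of weight $s$.

Choose either pair, and add the outer point of weight zero. Change these three weights by
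$$(2s,\ 0;\ s)\ \longmapsto\ (s/2,\ s/2;\ 0),$$
where the semicolon separates the classes. Each class loses total weight $s$, so the new vector is feasible. The fourth outer point still has weight $s$. The new vector is thus in state $s/2$, with the roles of the classes exchanged.

To verify (3) at the new vector, let $\theta$ be the common value of $p$ at the two points of weight $s/2$.

- If these points are negative, then $\theta<0$. The other members of $W_t$ are positive, have weight zero, and have $p_i>0$ by (11).
- If they are positive, then $\theta=L\sigma+s/2-1>0$. The emptied outer point is at its upper bound and has $p_i<0$. Spare points have $p_i=2L\sigma-1>\theta$.

In both cases the new vector is $\alpha^{t+1}$, and its outer point of weight zero belongs to $W_t$. Induction proves properties 1 and 2.

**The limit.** The outer weights tend to zero, so the iterates converge. The objective decreases to $(1+2\delta^2)\beta^2-2\beta\ge-1$.

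On the other hand, give every inner point weight $2/3$ and all other points weight zero. This vector is feasible, and by (10) its objective value is
$$\frac{2k}9+\frac{4k}9-\frac{4k}3=-\frac{2k}3 .$$
This proves property 3. ∎

## H Proof of Theorem 8

**Progress per step.** Fix an iterate $\alpha$ and let $\varphi=\max_{i,j}\varphi_{ij}(\alpha)$. Since $\|a_i-a_j\|^2\le4R^2$, the next step decreases $\mathcal D$ by at least $\varphi$.

Let $z\in X_B$ attain $\bar G(\alpha)$. Repeatedly match a positive entry of $z-\alpha$ with a negative one, and cancel the one of smaller magnitude. This gives a representation with at most $n$ terms,
$$z-\alpha=\sum_ls_l(e_{i_l}-e_{j_l}),\qquad 0<s_l\le\min(u_{i_l}-\alpha_{i_l},\ \alpha_{j_l}-\ell_{j_l}),\qquad\sum_ls_l\le B .$$
With $b_l=p_{j_l}-p_{i_l}$, we have $\bar G(\alpha)=\sum_ls_lb_l$.

If $b_l\ge4R^2s_l$, the choice $s=s_l$ shows that $\varphi\ge s_lb_l/2$. If $0<b_l<4R^2s_l$, the choice $s=b_l/(4R^2)$ shows that $\varphi\ge b_l^2/(8R^2)$. In all cases, including $b_l\le0$, we get $s_lb_l\le2\varphi+s_lR\sqrt{8\varphi}$. Summing gives $\bar G\le2n\varphi+RB\sqrt{8\varphi}$, and hence
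$$\varphi\ge\min\Big\{\frac{\bar G}{4n},\ \frac{\bar G^2}{32R^2B^2}\Big\}. \tag{12}$$

**Number of steps.** Since $\bar G\ge h$, each step that does not reach the optimum either multiplies $h$ by at most $1-1/(4n)$ or increases $1/h$ by at least $1/(32R^2B^2)$. So $h\le\epsilon$ after at most
$$1+4n\ln^+(V/\epsilon)+32R^2B^2/\epsilon$$
steps. The remaining decrease is at most $\epsilon$. By (12), at most $4n+32R^2B^2/\epsilon$ further steps can start from a point with $\bar G>\epsilon$. Adding the two counts gives the stated bound.

**Finding the pair.** Fix $i$. Among the indices $j$ with $\alpha_j-\ell_j\ge u_i-\alpha_i$, the range of $s$ in $\varphi_{ij}$ does not depend on $j$. A best partner is therefore one with the largest $p_j$. Sorting the numbers $\alpha_j-\ell_j$ and storing running maxima of $p_j$ finds such a partner for every $i$ in $O(n\log n)$ operations in total. The pairs with $\alpha_j-\ell_j\le u_i-\alpha_i$ are handled symmetrically. One of the resulting candidates, of which there are at most $2n$, maximizes $\varphi_{ij}$. ∎
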